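# EVENT-DRIVEN STOCHASTIC APPROXIMATION BY SUMMATION BY PARTS

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of a corrected form of the convergence theorem of Borkar, Sahasrabudhe and Ashok Vardhan for event-driven stochastic approximation. The setting is theirs: Lipschitz drifts, i.i.d. arrivals, martingale noise, bounded iterates and a moment bound on the delays. A correction is unavoidable, because the theorem fails for the step-size $(2+\sin\log n)/n$, which meets all the published conditions. We prove it under a deterministic balance condition on the step-sizes. The usual examples satisfy this condition, and it is necessary already for a scalar linear scheme with two sources. The proof therefore covers every admissible step-size sequence for which the published assertion is true.

**Key words** : Stochastic approximation; local clocks; summation by parts; chain transitivity; sampling bias

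## 1. Introduction

To locate a zero of $h:\mathcal R^d\to\mathcal R^d$ from measurements corrupted by noise $\{M(n)\}$, the method of Robbins and Monro [8] runs the recursion

$$x(n+1)=x(n)+a(n)\big[h(x(n))+M(n+1)\big], \tag{1}$$

with step-sizes $a(n)>0$ such that

$$\sum_n a(n)=\infty,\qquad \sum_n a(n)^2<\infty. \tag{2}$$

Benaïm [1] showed that, under standard hypotheses, bounded iterates approach an internally chain transitive set of the o.d.e.

$$\dot x(t)=h(x(t)). \tag{3}$$

In Borkar's asynchronous version [2], each component indexes its step-size by the number of its own updates. Borkar, Sahasrabudhe and Ashok Vardhan [5] allow several sources to feed the same component, each with a separate counter. The aim is to prevent frequent sources from outweighing rare ones, as in the scheme of [6] for rating experts.

Specifically, let $h_i=\sum_{j\in\mathcal N(i)}h_{ij}$, where the sets $\mathcal N(i)$ are finite and nonempty and the $h_{ij}$ are Lipschitz. For each pair $(i,j)$, the arrival indicators $\xi_{ij}(n)\in\{0,1\}$, $n\ge0$, are i.i.d. with mean $p_{ij}>0$, which we call the *rate*. With $\nu(i,j,n):=\sum_{m=0}^n\xi_{ij}(m)$ and delays $\tau_{ki}(n)\in\{0,\dots,n\}$, the iteration is

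$$\begin{aligned}x_i(n+1)=x_i(n)+\sum_{j\in\mathcal N(i)}&a(\nu(i,j,n))\,\xi_{ij}(n+1)\\ &\times\Big[h_{ij}\big(x_1(n-\tau_{1i}(n)),\dots,x_d(n-\tau_{di}(n))\big)+M_i(n+1)\Big].\end{aligned} \tag{4}$$

The noise hypothesis is left implicit in [5], and we take the customary one. The iterates, arrivals and noise are adapted to a filtration $\{\mathcal F_n\}$, each $M(n)$ is square-integrable, and

$$E[\xi_{ij}(n+1)M_i(n+1)\mid\mathcal F_n]=0,\qquad E[\|M(n+1)\|^2\mid\mathcal F_n]\le K\Big(1+\max_{m\le n}\|x(m)\|^2\Big). \tag{5}$$

The first equality holds, for instance, for martingale difference noise that is conditionally independent of the arrivals. As in [5], we suppose that

$$\sup_n\|x(n)\|<\infty\quad\text{a.s.} \tag{6}$$

Four further step-size conditions are taken over in [5] from [2]:

- **(A1)** $\{a(n)\}$ is eventually nonincreasing.
- **(A2)** $\sum_n a(n)^{1+r}<\infty$ for some $r\in(0,1)$.
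- **(A3)** $a(\lceil\alpha n\rceil)=O(a(n))$ for each $\alpha\in(0,1)$.
- **(A4)** The sums $A(n):=\sum_{m\le n}a(m)$ satisfy $A(\lceil\alpha n\rceil)/A(n)\to1$, uniformly for $\alpha$ in compact subsets of $(0,1]$.

Our *standing assumptions* are the model (4) as just described, together with (2), (5), (6) and (A1).

Theorem 2.1 of [5] asserts that Benaïm's conclusion holds for (4) under (A1)-(A4). **In this generality the assertion is false**, as Example 2.1 below shows. The gap is the last equality in display (12) of [5]. It concerns a ratio of *increments* of $A$, whereas (A4) controls only ratios of its *values*. To state the condition that is needed, put $S(t):=\int_0^t a(\lfloor s\rfloor)\,ds$.

- **(B)** For any two rates $p,q$,
$$\frac{1+S(pm)-S(pn)}{1+S(qm)-S(qn)}\longrightarrow1\quad\text{as }n\to\infty,\text{ uniformly in }m\ge n.$$

We prove the theorem with (B) in place of (A2)-(A4), first without delays (Theorem 2.1) and then under the moment condition on delays used in [5] (Theorem 2.3). No weaker condition on the step-sizes and the set of rates suffices (Theorem 2.2). The examples $1/n$, $1/(n\log n)$ and $(\log n)/n$ named in [5] satisfy (B) for all rates.

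The closest earlier work, apart from [5], deals with one source per component. There the erratum [3] to [2] assumes that the ratios of increments have limits. Yu, Wan and Sutton [11, 12] give detailed proofs under a hypothesis of this kind, and [9, Example 3] discusses it for Markovian sampling. Proposition 2.1 shows that such a hypothesis, added to (A1)-(A4), implies (B). Our proof thus also covers the theorem of [5] when it is read with this extra assumption.

The proofs in [2, 5, 11, 12] place the relative step-sizes in a weakly compact function space and extract a nonautonomous limiting o.d.e. They then identify its coefficients by l'Hôpital's rule and Lebesgue differentiation. We need none of these steps. The step-sizes spent by a source telescope to $S$ evaluated at its counter, and Kronecker's lemma lets us replace the counter by its mean. One summation by parts then turns (4) into an Euler scheme for (3) itself, on a deterministic time scale.

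The individual tools are familiar. Summation by parts and the absorption of noise into a perturbed iterate are standard averaging devices (see [7]). The passage from tracking to chain transitivity is Benaïm's [1], and the Borel-Cantelli treatment of delays follows [4, Chapter 7]. We include these arguments, so that no theorem on stochastic approximation is used without proof.

## 2. Convergence Analysis

The standing assumptions are in force throughout. Write $e=(i,j)$ for a pair with $j\in\mathcal N(i)$, and $\xi_e,p_e,\nu_e(n)$ for its arrivals, rate and counter. We use the following notation.

1. $f_e:=h_{ij}\mathbf u_i$ and $M_e:=M_i\mathbf u_i$, where $\mathbf u_i$ is the $i$th coordinate vector. Thus $h=\sum_ef_e$. The delayed argument of $h_{ij}$ in (4) is denoted by $x^e(n)$.

2. $b_e(n):=a(\nu_e(n))\xi_e(n+1)$. This equals $S(\nu_e(n+1))-S(\nu_e(n))$, so
$$B_e(n,m):=\sum_{k=n}^{m-1}b_e(k)=S(\nu_e(m))-S(\nu_e(n)). \tag{7}$$

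3. $\hat a(n):=a(\lfloor n/R\rfloor)$, for a fixed integer $R>1/\min_ep_e$. This sequence is square-summable and eventually nonincreasing. By the strong law of large numbers, almost surely, for all large $n$,
$$\nu_e(n)\ge n/R\quad\text{and hence}\quad b_e(n)\le a(\nu_e(n))\le\hat a(n). \tag{8}$$

4. $t(n):=S(qn)$ and $c(n):=t(n+1)-t(n)$, where $q$ is one of the rates, fixed once and for all. Then $t(n)\uparrow\infty$ and $c(n)\to0$.

5. $\Phi_s$, $s\in\mathcal R$, is the flow of (3).

Without delays, all the probability we need is in the first lemma.

***Lemma* 2.1** — *Almost surely, for each $e$, the series $\sum_nb_e(n)M_e(n+1)$ converges and*

$$S(\nu_e(n))-S(p_en)\to0. \tag{9}$$

PROOF : The partial sums of

$$\sum_nb_e(n)M_e(n+1)\qquad\text{and}\qquad\sum_n\hat a(n)(\xi_e(n)-p_e)$$

are square-integrable martingales, the first for $\{\mathcal F_n\}$ and the second for its own filtration. By (5), (6) and (8), the conditional variances of their terms are a.s. $O(\hat a(n)^2)$, hence summable. So both series converge a.s.

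Kronecker's lemma, applied to the second series, gives $\hat a(n)(\nu_e(n)-p_en)\to0$. For large $n$, both $\nu_e(n)$ and $p_en$ lie in $[n/R,\infty)$, where the slope of $S$ is at most $\hat a(n)$. This proves (9). □

Fix a sample path on which (6), (8) and Lemma 2.1 hold. Remove the noise by setting

$$y(n):=x(n)+\sum_{k\ge n}\sum_eb_e(k)M_e(k+1).$$

Then $y(n)-x(n)\to0$ and, for a finite constant $K_1$ depending on the path,

$$y(n+1)-y(n)=\sum_eb_e(n)f_e(x^e(n)),\qquad\|y(n+1)-y(n)\|\le K_1\sum_eb_e(n). \tag{10}$$

Delays will matter only through the property

$$x^e(n)-y(n)\to0\quad\text{for every }e, \tag{11}$$

which is automatic when they are absent.

***Lemma* 2.2** — *Suppose that (B) and (11) hold, and let $T>0$. Then*

$$y(m)-\Phi_{t(m)-t(n)}(y(n))\to0 \tag{12}$$

*as $n\to\infty$, uniformly over $m\ge n$ with $t(m)-t(n)\le T$.*

PROOF : All estimates below are uniform over these $m$, and sums over $k$ run from $n$ to $m-1$. By (7), (9) and (B),

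$$D_e(m):=\sum_k\big(b_e(k)-c(k)\big)=B_e(n,m)-\big(t(m)-t(n)\big)=o(1).$$

In particular $B_e(n,m)=O(1)$, so $\sum_k\|y(k+1)-y(k)\|=O(1)$ by (10). Since $f_e$ is Lipschitz and $y$ is bounded, summation by parts gives

$$\begin{aligned}\sum_k\big(b_e(k)-c(k)\big)f_e(y(k))&=D_e(m)f_e(y(m))-\sum_kD_e(k+1)\big[f_e(y(k+1))-f_e(y(k))\big]\\&=o(1).\end{aligned}$$

Now sum the identity in (10). Replacing $x^e(k)$ by $y(k)$ costs $o(1)$, by (11) and the bound on $B_e$. Replacing $b_e(k)$ by $c(k)$ then costs $o(1)$, by the last display. As $\sum_ef_e=h$, we obtain

$$y(m)=y(n)+\sum_kc(k)h(y(k))+o(1). \tag{13}$$

The points $\phi(k):=\Phi_{t(k)-t(n)}(y(n))$ also satisfy (13). Indeed, the trajectory segments involved lie in a fixed bounded set, so

$$\phi(k+1)=\phi(k)+c(k)h(\phi(k))+O(c(k)^2),$$

and $\sum_kc(k)^2\le T\sup_{k\ge n}c(k)=o(1)$. Subtracting, with $\ell$ a Lipschitz constant of $h$, we get

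$$\|y(m)-\phi(m)\|\le o(1)+\ell\sum_kc(k)\|y(k)-\phi(k)\|.$$

The discrete Gronwall inequality bounds the left side by $e^{\ell T}o(1)$. □

A compact set $L$ is *invariant* if $\Phi_s(L)=L$ for all real $s$. It is moreover *internally chain transitive* if, given $u,v\in L$ and $\epsilon,T>0$, one can find $r\ge1$, points $u=u_0,u_1,\dots,u_r=v$ of $L$ and times $s_k\ge T$ with $\|\Phi_{s_k}(u_k)-u_{k+1}\|<\epsilon$ for $0\le k<r$.

***Theorem* 2.1** — *Suppose that the standing assumptions and (B) hold and that there are no delays. Then $x(n)$ converges a.s. to a nonempty compact connected internally chain transitive invariant set of (3). If (3) has a compact globally asymptotically stable attractor $C$, then every such set lies in $C$, and $x(n)\to C$ a.s.*

PROOF : Let $L$ be the set of limit points of $\{y(n)\}$, which is also that of $\{x(n)\}$. By (6), it is nonempty and compact, and both sequences converge to it. By (8) and (10), $y(n+1)-y(n)\to0$. Hence $L$ is connected: if it split into two compact pieces, the sequence would cross the gap between them infinitely often and have a limit point there.

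*Invariance.* Let $y(n_k)\to u\in L$ and $s\ne0$. Choose $m_k\to\infty$ with $t(m_k)-t(n_k)\to s$, and pass to a subsequence along which $y(m_k)\to v\in L$. Then (12) gives $v=\Phi_s(u)$ if $s>0$, and $u=\Phi_{-s}(v)$ if $s<0$. In both cases $\Phi_s(u)\in L$.

*Chain transitivity.* Given $u,v\in L$ and $\epsilon,T>0$, choose $z(n)\in L$ with $z(n)-y(n)\to0$, taking each of the values $u,v$ infinitely often. The maps $\Phi_s$, $0\le s\le3T$, have a common Lipschitz constant, so (12) holds for $z$ with horizon $3T$. Pick a large $n$ with $z(n)=u$, and then $m$ with $z(m)=v$ and $t(m)-t(n)\ge T$. Since $c(k)\le T$ for $k\ge n$, there are indices $n=n_0<\dots<n_r=m$ with

$$T\le t(n_{k+1})-t(n_k)\le3T.$$

For $n$ large enough, the points $z(n_k)$ form the required chain.

*The attractor.* Let $L'$ be any compact invariant set and let $\epsilon>0$. By stability, $C$ has an open neighbourhood $U$ whose forward orbits stay within $\epsilon$ of $C$. By global attraction, finitely many of the open sets $\Phi_{-s}(U)$, $s\ge0$, cover $L'$. Taking $s$ large, we see that $L'=\Phi_s(L')$ lies within $\epsilon$ of $C$. Thus $L'\subset C$. □

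If $C$ is a point, it is therefore the only such set, which is the wording in [5]. For a general attractor only inclusion can be claimed. For example, the attractor of $\dot x=2\tanh x-x$ is an interval containing three equilibria.

We show next that sampling bias can persist whenever (B) fails.

***Theorem* 2.2** — *Let $\{a(n)\}$ satisfy (2) and (A1). Consider (4) with $d=1$, no noise, no delays, and two independent sources of rates $p,q$ with*

$$h_{11}(x)=1-x,\qquad h_{12}(x)=-1-x.$$

*Then (6) holds, and $\{0\}$ is the only nonempty compact invariant set of (3). If (B) fails, then $P(x(n)\to0)=0$.*

PROOF : The o.d.e. is $\dot x=-2x$, which gives the claim about invariant sets. The iteration reads

$$x(n+1)=\big(1-b_1(n)-b_2(n)\big)x(n)+b_1(n)-b_2(n).$$

By (8), the right side is eventually a convex combination of $x(n)$, $1$ and $-1$. This gives (6). Summing the iteration, with $\epsilon_n:=\sup_{k\ge n}|x(k)|$, yields

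$$|B_1(n,m)-B_2(n,m)|\le\epsilon_n\big(2+B_1(n,m)+B_2(n,m)\big).$$

If $x(n)\to0$, it follows that $(1+B_1(n,m))/(1+B_2(n,m))\to1$ uniformly in $m\ge n$. If this happens with positive probability, it happens on a path satisfying (9), and then (7) gives (B). □

Consequently, fix step-sizes satisfying (2) and (A1), and a set of permitted rates. The conclusion of Theorem 2.1 holds for all undelayed schemes that have rates in this set and meet the standing assumptions *if and only if* (B) holds for this set.

***Example* 2.1** — Let $a(0)=2$ and $a(n)=g(n)$ for $n\ge1$, where $g(t):=(2+\sin\log t)/t$. Since

$$t^2g'(t)=\cos\log t-\sin\log t-2<0,$$

(A1) holds. The bounds $1/n\le a(n)\le3/n$ give (2), (A2) and (A3). Comparison with the integral of $g$ gives

$$S(t)=2\log t-\cos\log t+\text{const}+o(1),$$

and hence (A4). Now take $p=e^{-\pi}$, $q=1$, $n=\lfloor e^{2k\pi}\rfloor$ and $m=\lfloor e^{(2k+1)\pi}\rfloor$. As $k\to\infty$,

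$$S(pm)-S(pn)\to2\pi-2,\qquad S(qm)-S(qn)\to2\pi+2,$$

so (B) fails. With these choices, the scheme of Theorem 2.2 meets every hypothesis of [5, Theorem 2.1] and violates its conclusion with probability one.

We turn to delays. Of the two conditions (A5) and (A6) imposed on them in [5], we need only the second:

- **(A6)** For some $\eta>0$ we have $a(n)=o(n^{-\eta})$, and there is a random variable $\tau\ge0$ with $E[\tau^{1/\eta}]<\infty$ such that $P(\tau_{ij}(n)>s)\le P(\tau>s)$ for all $i,j,n,s$.

***Theorem* 2.3** — *Under the standing assumptions, (B) and (A6), the conclusions of Theorem 2.1 hold for the delayed iteration (4).*

PROOF : The absence of delays was used only to obtain (11). We have $\eta\le1$ by (2), and

$$\sum_nP\big(\tau_{ij}(n)>n^\eta/2\big)\le\sum_nP\big((2\tau)^{1/\eta}>n\big)<\infty.$$

By the Borel-Cantelli lemma, a.s. $\tau_{ij}(n)\le n^\eta/2\le n/2$ for all large $n$. Then (8) and (10) give

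$$\|y(n)-y(n-\tau_{ij}(n))\|=O\Big(n^\eta\sup_{k\ge n/2}\hat a(k)\Big)=o(1).$$

Since $x(k)-y(k)\to0$ and $n-\tau_{ij}(n)\to\infty$, (11) follows. □

This completes the convergence proof. It remains to relate (B) to the step-sizes and hypotheses of earlier work. Let $w(k)$ be one of $\sum_eb_e(k)$, $\max_eb_e(k)$ and $a(k)$. These correspond to the clocks used in [3], [5] and [11], respectively (see [11, Section 2.2] for a comparison). Let $N(n,s)$ be the first $m>n$ with $\sum_{k=n}^{m-1}w(k)\ge s$. The extra hypothesis of [3, 11, 12] then takes the following form.

- **(E)** For each $s>0$ and all $e,e'$, the ratio $B_e(n,N(n,s))/B_{e'}(n,N(n,s))$ a.s. has a limit as $n\to\infty$.

***Proposition* 2.1** — *Under the standing assumptions, (B) holds in each of the following cases:*

*(i) $p\,a(\lfloor pt\rfloor)/a(\lfloor t\rfloor)\to1$ as $t\to\infty$ for each rate $p$, as happens for $a(n)=1/n$, $1/(n\log n)$ and $(\log n)/n$;*

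*(ii) (A3), (A4) and (E) hold.*

PROOF : Case (i) is immediate from

$$S(pm)-S(pn)=\int_n^mp\,a(\lfloor pt\rfloor)\,dt.$$

In case (ii), combine this identity with (A1), (A3), (7) and (9). Up to $o(1)$, each $B_e(n,m)$ then lies between two fixed positive multiples of $\sum_{k=n}^{m-1}a(k)$, and so does $\sum_{k=n}^{m-1}w(k)$. Hence there are $\kappa,\kappa'>0$, independent of $s$, such that

$$\kappa s\le B_e(n,N(n,s))\le\kappa's\quad\text{for all large }n.$$

In particular, conventions about the end terms of these sums do not affect (E).

Put $n_0=0$ and $n_{k+1}=N(n_k,s)$. By (7) and the Stolz-Cesàro theorem, the limit in (E) equals $\lim_kS(\nu_e(n_k))/S(\nu_{e'}(n_k))$, which is $1$ by (9) and (A4). This is the discrete form of the l'Hôpital argument in [2].

Finally, split any interval $[n,m]$ into consecutive windows $[k,N(k,s)]$ and at most one incomplete window. For large $n$ and all $m\ge n$, this gives

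$$|B_e(n,m)-B_{e'}(n,m)|\le s\,B_{e'}(n,m)+\kappa's.$$

Divide by $1+B_{e'}(n,m)$, let $n\to\infty$, and then let $s\downarrow0$ along a sequence. By (7) and (9), we obtain (B). □
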